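# The Sharp Regularity Constant for Collapsed Degrees of Uniform Random Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\beta_k(\mathbf d)$ be the expected number of distinct neighbors of node $k$ in a uniformly random loopless multigraph on $n$ nodes with degree sequence $\mathbf d$. Chodrow's error bounds for the expected adjacency matrix of this model depend on a constant $u(\mathbf d)$: the largest change in any $\beta_k$ when two entries of a degree sequence $\mathbf d'\ge\mathbf d$ are each raised by one. He observed that $u\le n-1$ and conjectured that $u\le 1$. We show that the optimal universal bound is $2$. Every degree sequence has $u(\mathbf d)\le 2$, and $u(\mathbf d)=2-o(1)$ whenever the maximum degree is $o(n)$. The upper bound comes from a coupling in which any one node, chosen in advance, gains at most two edges and loses at most two. Although the conjecture is false, the conditional estimate for numbers of distinct neighbors that it was meant to supply holds with exactly the conjectured constant, and that constant is optimal. The companion conjecture for the expected number of adjacent pairs is also false. There we place the worst-case constant between $3-4/(n-1)$ and $n$ for $n\ge4$, with isolated nodes allowed, and leave open whether it is bounded.

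## 1. Introduction

Records of repeated interactions, such as messages or face-to-face contacts, are naturally stored as multigraphs. To decide whether a feature of such a record is remarkable, one compares it with a random multigraph in which each node has its observed degree [9]. The uniform distribution on these multigraphs is easy to define, but few of its statistics are known in closed form. We study a basic question about its stability. If the degrees change slightly, how much can the neighborhood of one node change?

We use the notation of Chodrow [6]. Let $\mathcal G_{\mathbf d}$ be the set of loopless multigraphs on $n$ labeled nodes with degrees $\mathbf d$. We call a nonnegative integer vector $\mathbf d$ a *degree sequence* if this set is nonempty. This happens exactly when $\sum_i d_i$ is even and at least twice the largest entry $d_{\max}$. Let $\eta_{\mathbf d}$ be the uniform distribution on $\mathcal G_{\mathbf d}$, and let $\mathbf W=(w_{ij})$ be the adjacency matrix of a sample. Put
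$$x_{ij}=\mathbb 1(w_{ij}\ge1),\qquad b_i=\sum_j x_{ij},\qquad y=\tfrac12\sum_i b_i .$$
Thus $b_i$, the *collapsed degree* of $i$, counts its distinct neighbors, and $y$ counts adjacent pairs. The expectations of $w_{ij},x_{ij},b_i,y$ are $\omega_{ij},\chi_{ij},\beta_i,\psi$. We write $\mathbf e_i$ for a standard basis vector, and $a_+$ and $a_-$ for the positive and negative parts of a number $a$.

Chodrow approximates $\omega_{ij}$ by an explicit function of $\boldsymbol\beta$. His error bounds involve two constants.

**Definition 1.1 (Regularity constants [6]).** For a degree sequence $\mathbf d$, let
$$u(\mathbf d)=\sup_{\mathbf d'\ge \mathbf d}\ \max_{i\ne j}\ \|\boldsymbol\beta(\mathbf d'+\mathbf e_i+\mathbf e_j)-\boldsymbol\beta(\mathbf d')\|_\infty,\qquad 
v(\mathbf d)=\max_{i\neq j}\,|\psi(\mathbf d+\mathbf e_i+\mathbf e_j)-\psi(\mathbf d)|,$$
where $\mathbf d'$ ranges over degree sequences.

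**Conjecture 1.2 ([6, Conjecture 3.3]).** Both constants are at most $1$ for every $\mathbf d$.

The bounds given in [6] are $u\le n-1$ and $v\le n(n-1)$. The constant $u$ enters the error analysis through one estimate [6, Theorem 3.4]. If $K$ is a set of $q$ pairs and the event $\mathcal A_K=\{x_{ij}=1\text{ for all }ij\in K\}$ has positive probability, then
$$\big|\mathbb E[b_k\mid \mathcal A_K]-\beta_k\big|\le 2q\max\{u(\mathbf d),1\}.\tag{1.1}$$

We know of no earlier bound on $u$ that is independent of $n$. Asymptotic enumeration treats regular [14] and sparse [11] degree sequences, whereas $u$ involves arbitrarily dense and irregular ones. Maximum-entropy approximations for contingency tables [3, 13] do not resolve a unit change in arbitrary margins. Exact inequalities that hold for all margins, such as the log-concavity theorem of Leake and Mohammadi Yekta [12], use unimodularity, which degree constraints on general non-bipartite graphs lack.

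The closest work concerns edges of multiplicity at most one. Alimohammadi, Anari, Shiragur and Vuong [1] used zero-free regions to bound influences among the unmatched nodes of a random matching of given size. Chen and Gu [5], building on Chen and Zhang [4], coupled random $b$-matchings by revealing one edge at a time and passing a unit discrepancy from node to node. We adopt their strategy. The obstacle is that revealing a multiplicity can turn one unit of discrepancy into many.

In this article we determine the optimal form of the conjecture for $u$, and the optimal form of (1.1).

- For every $\mathbf d$ and every node $k$, the laws $\eta_{\mathbf d}$ and $\eta_{\mathbf d+\mathbf e_i+\mathbf e_j}$ can be coupled so that $k$ always gains at most two edges and loses at most two (Theorem 3.5).
- For every nonzero degree sequence (Corollary 4.1 and Theorem 5.2),
$$2-42\,(d_{\max}/n)^{1/4}\ \le\ u(\mathbf d)\ \le\ 2 .$$
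- The left side of (1.1) is always at most $2q$. For each $q$, no smaller bound holds for all degree sequences (Theorem 4.2 and Proposition 5.1).

We also disprove the conjecture for $v$ and show that $v\le n$. We do not determine the optimal bound for $v$.

### 1.1. Outline

Section 2 introduces a class of models closed under the operations we need. Section 3 constructs the coupling, and Section 4 derives bounds on moments from it. Section 5 gives the matching lower bounds. Section 6 discusses what remains open.

## 2. Random Multigraphs with Windows

Let $H$ be a finite loopless graph, possibly with parallel edges. We call its edges *links*, to distinguish them from the edges of the random multigraph. A *window* is a bounded, nonempty, open real interval. An integer $t$ is a *cell* of a window $I$ if $I$ meets $(t,t+1)$.

**Definition 2.1 (Windowed model).** Give each link $e$ a window $I_e$ and each node $i$ an integer $d_i$. Draw $\xi_e$ uniformly from $I_e$, independently over links, and set $w_e=\lfloor\xi_e\rfloor$. Condition on the event
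$$\sum_{e\ni i}w_e=d_i\quad\text{for all } i.$$
If this event has positive probability, we call $\mathbf d$ *feasible* and write $\eta_{\mathbf I,\mathbf d}$ for the law of $\mathbf w$.

The probability of $\mathbf w$ is proportional to its *weight* $\prod_e|I_e\cap(w_e,w_e+1)|$. Negative values are permitted. The uniform model $\eta_{\mathbf d}$ is the case in which $H$ is complete and every window is $(0,R)$, for an integer $R>d_{\max}$. The *size* of $\mathbf I$ is the total number of cells of its windows.

We single out one node as the *root*. At one point we will need a *free* root, meaning that its degree constraint is dropped and $\mathbf d$ has no entry for it. The root is constrained unless we say otherwise.

Fix a link $e=ij$, and let $\mathbf I[J]$ denote $\mathbf I$ with $I_e$ replaced by $J$. Let $\mathbf z+\rho$ denote the translate of a law $\rho$ by a vector $\mathbf z$, and let $\mathbf 1_e$ be the indicator vector of $e$. Two facts are immediate.

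*Restriction.* Conditioning on $\xi_e\in J$, for a window $J\subseteq I_e$, gives $\eta_{\mathbf I[J],\mathbf d}$. Conditioning on a value of $\xi_e$ with floor $t$ gives $\eta_{\mathbf I[(t,t+1)],\mathbf d}$.

*Translation.* For an integer $\sigma$,
$$\eta_{\mathbf I[J+\sigma],\,\mathbf d}=\sigma\mathbf 1_e+\eta_{\mathbf I[J],\,\mathbf d-\sigma(\mathbf e_i+\mathbf e_j)},\tag{2.1}$$
where the entry of a free root is ignored.

We say that a pair of laws $(\rho,\rho')$ is a *mixture* of finitely many pairs $(\rho_r,\rho'_r)$ if $\rho=\sum_r p_r\rho_r$ and $\rho'=\sum_r p_r\rho'_r$ with the same probabilities $p_r$. To couple $\rho$ with $\rho'$, it is then enough to couple each $\rho_r$ with $\rho'_r$.

Finally, we recall an observation from [6] about the uniform model. Let $K$ be a set of pairs, and let $\mathbf d_K$ be its degree vector. Deleting one edge from each pair of $K$ is a bijection
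$$\mathcal G_{\mathbf d}\cap\mathcal A_K\ \longrightarrow\ \mathcal G_{\mathbf d-\mathbf d_K}.\tag{2.2}$$

## 3. A Coupling Approach to Regularity

The construction has two stages. We first move all discrepancies between two degree vectors to the root. We then show that extra degree at the root can be absorbed without removing any of its edges.

### 3.1. Splitting a Window

Instead of revealing a multiplicity outright, we reveal only an interval that contains it. The intervals can be chosen to agree in the two models up to a shift of one.

**Lemma 3.1.** Let $\mathbf d$ and $\mathbf d'$ be feasible for $\mathbf I$, with the root constrained or free. Write $\mathbb E$ and $\mathbb E'$ for the two expectations. Suppose that $s(\mathbb E'w_e-\mathbb Ew_e)>0$ for a link $e$ and a sign $s=\pm1$. Then $(\eta_{\mathbf I,\mathbf d},\eta_{\mathbf I,\mathbf d'})$ is a mixture of pairs
$$\big(\eta_{\mathbf I[J],\mathbf d},\ \eta_{\mathbf I[J+\sigma],\mathbf d'}\big)$$
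in which $\sigma\in\{0,s\}$ and $J$ has fewer cells than $I_e$.

*Proof.* By exchanging $\mathbf d$ and $\mathbf d'$, we may assume $s=1$. Write $I_e=(\alpha,\gamma)$. This window has at least two cells, since the means differ.

Let $F$ and $G$ be the distribution functions of $\xi_e$ under $\mathbf d$ and $\mathbf d'$. Both are continuous, and linear on each set $I_e\cap(t,t+1)$. Define
$$O_0=\{x:G(x)>F(x)\},\qquad O_1=\{x:G(x+1)<F(x)\}.$$
These sets are disjoint, and each is a finite union of open intervals. Moreover, $O_0\subseteq(\alpha,\gamma)$ and $O_1\subseteq(\alpha,\gamma-1)$.

Let $U$ be uniform on $(0,1)$. Almost surely, the equations $F(\xi)=U$ and $G(\xi')=U$ have unique solutions. Use these as the values of $\xi_e$ in the two models, and complete them to samples $\mathbf w,\mathbf w'$ from the corresponding conditional laws. We partition the values of $U$ into finitely many events of two kinds, discarding null events.

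The first kind is $\{\xi\in J\}$, where $J=(x_0,x_1)$ is a component of $O_\sigma$. By continuity,
$$F(x_0)=G(x_0+\sigma)\quad\text{and}\quad F(x_1)=G(x_1+\sigma).$$
Hence $\{\xi\in J\}$ and $\{\xi'\in J+\sigma\}$ both agree almost surely with $\{F(x_0)<U<F(x_1)\}$. By restriction, the conditional laws of $\mathbf w$ and $\mathbf w'$ have the stated form.

If $\xi\notin O_0\cup O_1$, then $G(\xi)\le U\le G(\xi+1)$, and so $\xi\le\xi'\le\xi+1$. The events of the second kind are
$$\{\xi\notin O_0\cup O_1,\ \lfloor\xi\rfloor=t,\ \lfloor\xi'\rfloor=t+\sigma\},\qquad\sigma\in\{0,1\}.$$
Here the conditional laws have the stated form with $J=(t,t+1)$, which has one cell.

It remains to count cells for the first kind. If $J$ is a component of $O_1$, then $J$ and $J+1$ both lie in $I_e$, so $J$ misses the last cell of $I_e$. Suppose that a component $J$ of $O_0$ has both the first and the last cell of $I_e$. The function $G-F$ is linear on the two end pieces of $I_e$ and vanishes at $\alpha$ and $\gamma$. It is therefore positive throughout both pieces, so $J=I_e$. Then $G\ge F$ everywhere, which gives $\mathbb E'w_e\le\mathbb Ew_e$, a contradiction. $\square$

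### 3.2. Moving Discrepancies to the Root

For a root $k$, define
$$\Delta_k(\mathbf d,\mathbf d')=\sum_{i\ne k}|d'_i-d_i|.$$

**Lemma 3.2.** Let $\mathbf d$ and $\mathbf d'$ be feasible for $\mathbf I$, with the root $k$ constrained or free. Then $(\eta_{\mathbf I,\mathbf d},\eta_{\mathbf I,\mathbf d'})$ is a mixture of pairs $(\eta_{\mathbf J,\mathbf d},\ \mathbf z+\eta_{\mathbf J,\mathbf c})$ in which $\mathbf c$ agrees with $\mathbf d$ away from $k$, and $\mathbf z$ is an integer vector with
$$\sum_{e\ni k}|z_e|\le\Delta_k(\mathbf d,\mathbf d').$$
In particular, if $k$ is free, there is a coupling with $\sum_{e\ni k}|w'_e-w_e|\le\Delta_k(\mathbf d,\mathbf d')$.

*Proof.* We use induction on the size of $\mathbf I$. If $\Delta_k(\mathbf d,\mathbf d')=0$, take $\mathbf J=\mathbf I$, $\mathbf z=\mathbf 0$ and $\mathbf c=\mathbf d'$.

Otherwise, choose $i\ne k$ with $d'_i\ne d_i$, and let $s$ be the sign of $d'_i-d_i$. Since
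$$\sum_{e\ni i}(\mathbb E'w_e-\mathbb Ew_e)=d'_i-d_i,$$
Lemma 3.1 applies to some link $e=ij$ with this sign. By (2.1), it yields pairs
$$\big(\eta_{\mathbf I[J],\mathbf d},\ \sigma\mathbf 1_e+\eta_{\mathbf I[J],\mathbf d''}\big),\qquad \mathbf d''=\mathbf d'-\sigma(\mathbf e_i+\mathbf e_j).$$
Because $\sigma\in\{0,s\}$, we have $|d''_i-d_i|=|d'_i-d_i|-|\sigma|$. There are two cases.

- If $j\ne k$, then $\Delta_k(\mathbf d,\mathbf d'')\le\Delta_k(\mathbf d,\mathbf d')$, and $\sigma\mathbf 1_e$ vanishes on the links at $k$.
- If $j=k$, then $\Delta_k(\mathbf d,\mathbf d'')=\Delta_k(\mathbf d,\mathbf d')-|\sigma|$.

In both cases, apply the induction hypothesis to $\mathbf I[J]$, $\mathbf d$ and $\mathbf d''$, and add $\sigma\mathbf 1_e$ to each resulting $\mathbf z$. For the last assertion, note that $\mathbf c=\mathbf d$ when $k$ is free. $\square$

### 3.3. Discrepancies at the Root

When the root is constrained, feasible vectors have even sums. Lemma 3.2 therefore leaves $\mathbf c=\mathbf d+2h\mathbf e_k$ for some integer $h$. If $H$ were bipartite, $h$ would be zero. Odd cycles allow $h\ne0$, and we must control the effect of this remainder on the links at $k$. We begin with one link at a time.

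**Lemma 3.3.** Suppose that $\mathbf d$ and $\mathbf d'=\mathbf d+2h\mathbf e_k$ are feasible for $\mathbf I$, where $h\ge0$. Then, for every link $e$ at $k$ and every $t$,
$$\eta_{\mathbf I,\mathbf d'}(w_e\ge t)\ge\eta_{\mathbf I,\mathbf d}(w_e\ge t).$$

*Proof.* Let $e=k\ell$. First assume that $h=1$ and that every cell of $I_e$ has positive probability under both laws. For a cell $t$, let $A_t>0$ be the total weight of the assignments to the other links which, together with $w_e=t$, have degrees $\mathbf d$. Define $A'_t>0$ in the same way for $\mathbf d'$. The likelihood ratio of the two laws of $w_e$ is proportional to $A'_t/A_t$, so it suffices to show that this ratio is nondecreasing.

Fix consecutive cells $t$ and $t+1$. Delete $e$, and join $k$ to a new node by a link $f$ with window $(0,4)$. Make the new node the root, and leave it free. Prescribe degree $d_k-t+2$ at $k$, and degree $d_i$ at each old node $i\ne k,\ell$. We compare two prescriptions at $\ell$. In each, the parity of $w_f$ is forced, because the old links contribute an even total degree.

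- With degree $d_\ell-t$ at $\ell$, the value of $w_f$ is $0$ or $2$, with weights $A'_t$ and $A_t$ respectively.
- With degree $d_\ell-t-1$ at $\ell$, it is $1$ or $3$, with weights $A'_{t+1}$ and $A_{t+1}$ respectively.

Lemma 3.2 couples these models so that the two values of $w_f$ differ by at most one. The value $0$ in the first model then forces the value $1$ in the second. Hence
$$\frac{A'_t}{A_t+A'_t}\le\frac{A'_{t+1}}{A_{t+1}+A'_{t+1}},$$
which is the required monotonicity.

For the general case, we add links with window $(-\epsilon,1+\epsilon)$. Such a link takes the values $-1,0,1$ with weights $\epsilon,1,\epsilon$. Add $h$ triangles of these links, each on $k$ and two new nodes of prescribed degree zero. A triangle contributes $0$ or $\pm2$ to the degree of $k$, so all of $\mathbf d,\ \mathbf d+2\mathbf e_k,\ \dots,\ \mathbf d'$ become feasible. Also add as many of these links parallel to $e$ as $I_e$ has cells. Every cell of $I_e$ then has positive probability under each of these degree vectors.

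Now apply the first case $h$ times and let $\epsilon\to0$. Assignments in which a new link is nonzero have total weight $O(\epsilon)$, so the laws for $\mathbf d$ and $\mathbf d'$ converge to the original ones. $\square$

We next treat all links at $k$ together. The result is an analogue of Efron's monotonicity theorem [7], and the induction is that of Feder and Mihail [8]. We use Strassen's theorem [15]: if two laws on a finite partially ordered set satisfy $\mathbb E\phi\le\mathbb E'\phi$ for all nondecreasing $\phi$, then they have a coupling in which the first sample is always at most the second.

**Lemma 3.4.** Under the hypotheses of Lemma 3.3, there is a coupling of $\mathbf w\sim\eta_{\mathbf I,\mathbf d}$ and $\mathbf w'\sim\eta_{\mathbf I,\mathbf d'}$ in which $w_e\le w'_e$ for all links $e$ at $k$.

*Proof.* Let $\phi$ be a nondecreasing function of $(w_e)_{e\ni k}$. We prove that $\mathbb E\phi\le\mathbb E'\phi$ by induction on the size of $\mathbf I$. If $(w_e)_{e\ni k}$ is constant under $\eta_{\mathbf I,\mathbf d}$, this follows from Lemma 3.3.

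Otherwise, since the degree of $k$ is fixed,
$$0=\operatorname{cov}\Big(\phi,\sum_{e\ni k}w_e\Big)=\sum_{e\ni k}\sum_t\operatorname{cov}\big(\phi,\mathbb 1(w_e\ge t)\big)$$
under $\eta_{\mathbf I,\mathbf d}$. Some event $C=\{w_e\ge t\}$ with $e\ni k$ therefore has probability $p\in(0,1)$ and satisfies $\mathbb E[\phi\mid C]\ge\mathbb E[\phi\mid C^c]$. By Lemma 3.3, its probability $p'$ under $\eta_{\mathbf I,\mathbf d'}$ is at least $p$.

Conditioning on $C$ or on $C^c$ replaces $I_e$, in both models, by the same window with fewer cells. The induction hypothesis gives
$$\mathbb E'\phi\ \ge\ p'\,\mathbb E[\phi\mid C]+(1-p')\,\mathbb E[\phi\mid C^c]\ \ge\ \mathbb E\phi .$$
If $p'=1$, the hypothesis is needed only for $C$. $\square$

### 3.4. The Coupling

**Theorem 3.5.** Let $\mathbf d$ and $\mathbf d'$ be feasible for $\mathbf I$, and fix a node $k$. Put $\Delta=\Delta_k(\mathbf d,\mathbf d')$ and $\delta=d'_k-d_k$. There is a coupling of $\mathbf w\sim\eta_{\mathbf I,\mathbf d}$ and $\mathbf w'\sim\eta_{\mathbf I,\mathbf d'}$ such that, with probability one,
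$$\sum_{e\ni k}(w'_e-w_e)_+\le\Delta+\delta_+\qquad\text{and}\qquad\sum_{e\ni k}(w'_e-w_e)_-\le\Delta+\delta_- .$$

We call these two sums the numbers of edges that $k$ *gains* and *loses*. The coupling may depend on $k$.

*Proof.* It is enough to couple each pair $(\eta_{\mathbf J,\mathbf d},\ \mathbf z+\eta_{\mathbf J,\mathbf d+2h\mathbf e_k})$ supplied by Lemma 3.2. Let $z^\pm=\sum_{e\ni k}(z_e)_\pm$, so that $z^++z^-\le\Delta$. Comparing degrees at $k$ gives
$$2h=\delta-z^++z^-.$$
Apply Lemma 3.4, with the roles of the two models exchanged if $h<0$. It couples $\eta_{\mathbf J,\mathbf d}$ with $\eta_{\mathbf J,\mathbf d+2h\mathbf e_k}$ so that $k$ gains exactly $(2h)_+$ edges. After translation by $\mathbf z$, the gain is at most
$$z^++(2h)_+=\max\{z^+,\ \delta+z^-\}\le\Delta+\delta_+ .$$
The loss equals the gain minus $\delta$, which gives the second bound. $\square$

## 4. Moments of the Collapsed Degrees

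We return to the uniform model. A node needs a gained edge for each new neighbor and a lost edge for each former neighbor. Taking expectations in Theorem 3.5 therefore gives the following.

**Corollary 4.1.** For all degree sequences $\mathbf d,\mathbf d'$ on $n$ nodes and every node $k$,
$$|\beta_k(\mathbf d')-\beta_k(\mathbf d)|\le\|\mathbf d'-\mathbf d\|_1,\qquad 
\sum_{\ell\ne k}|\omega_{k\ell}(\mathbf d')-\omega_{k\ell}(\mathbf d)|\le2\|\mathbf d'-\mathbf d\|_1 .\tag{4.1}$$
In particular, $u(\mathbf d)\le2$. Since $\psi=\frac12\sum_k\beta_k$, also $v(\mathbf d)\le n$.

Substituting $u\le2$ into (1.1) gives the bound $4q$. Using the coupling directly recovers the bound $2q$ that Conjecture 1.2 would have given.

**Theorem 4.2.** Let $K$ be a set of $q$ pairs with $\eta_{\mathbf d}(\mathcal A_K)>0$, and fix a node $k$. Then $\eta_{\mathbf d}$ and $\eta_{\mathbf d}(\,\cdot\mid\mathcal A_K)$ can be coupled so that the two values of $b_k$ always differ by at most $2q$. Consequently,
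$$\big|\mathbb E[b_k\mid\mathcal A_K]-\beta_k\big|\le2q .$$

*Proof.* Suppose that $q_k$ of the pairs in $K$ contain $k$. Apply Theorem 3.5 with $\mathbf d'=\mathbf d-\mathbf d_K$, so that $\Delta=2q-q_k$ and $\delta=-q_k$. Node $k$ gains at most $2q-q_k$ edges and loses at most $2q$.

Now add one edge on each pair of $K$ to the second sample. By (2.2), the result has law $\eta_{\mathbf d}(\,\cdot\mid\mathcal A_K)$. This step raises the gain by at most $q_k$ and does not raise the loss. $\square$

The error analysis of [6] uses $u$ only through (1.1), so $\max\{u,1\}$ may be replaced by $1$ throughout it. We also obtain concentration of the collapsed degrees for every degree sequence.

**Corollary 4.3.** For all nodes $j,k$ and all real $\theta$,
$$|\operatorname{cov}(b_j,b_k)|\le2\min\{\beta_j,\beta_k\},\qquad \mathbb E\,e^{\theta b_k}\le\exp\Big(\frac{\beta_k}{2}\,(e^{2\theta}-1)\Big).$$

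*Proof.* As in [6], write $\mathbb E[b_jb_k]=\sum_\ell\chi_{j\ell}\,\mathbb E[b_k\mid x_{j\ell}=1]$. Theorem 4.2 and symmetry give the first bound.

For the second we use the size-bias argument of [2, 10]. If $M(\theta)=\mathbb Ee^{\theta b_k}$, then
$$M'(\theta)=\sum_\ell\chi_{k\ell}\,\mathbb E[e^{\theta b_k}\mid x_{k\ell}=1].$$
By Theorem 4.2, this is at most $\beta_ke^{2\theta}M(\theta)$ for $\theta\ge0$, and at least that for $\theta\le0$. Integrating $M'/M$ from zero finishes the proof. $\square$

The windowed model also covers other null models surveyed in [9].

**Corollary 4.4.** The bounds (4.1) hold in each of the following models, for any two degree vectors realizable in it:

(a) uniform simple graphs;

(b) uniform multigraphs with self-loops, where a loop adds two to the degree and $b_k$ counts neighbors other than $k$;

(c) the loopless configuration model, in which $\mathbf W$ has probability proportional to $\prod_{i<j}1/w_{ij}!$.

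*Proof.* For (a), use the windows $(0,2)$.

For (b), attach to each node a triangle with windows $(0,R+1)$, through two new nodes of large prescribed degree $R$. The two links of the triangle at the old node take a common value, which is its number of loops.

For (c), replace each pair $ij$ by a path $i,i',j',j$, where $i'$ and $j'$ are new nodes of prescribed degree $R$. Give the outer links the window $(0,R+1)$, and join $i'$ to $j'$ by $R$ parallel links with window $(0,2)$. The outer links take a common value $w_{ij}$, which receives weight $\binom R{w_{ij}}$. Since $\sum_{i<j}w_{ij}$ is fixed, the law of $\mathbf W$ tends to the configuration model as $R\to\infty$.

In each case, apply Theorem 3.5. $\square$

## 5. Lower Bounds

### 5.1. Illustration: Stars

Call node $1$ the hub and the other $N=n-1$ nodes leaves. If the leaf degrees sum to $d_1+2q$, then exactly $q$ edges avoid the hub. They may form any multigraph on the leaves that does not exceed the leaf degrees, and they determine all the other edges.

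**Proposition 5.1.** Let $n\ge4$.

(a) Let $\mathbf d=(N,1,\dots,1)$ and $\mathbf d'=\mathbf d+\mathbf e_2+\mathbf e_3$. Then
$$\beta_1(\mathbf d)-\beta_1(\mathbf d')=2-\frac4N,\qquad\sum_{\ell\neq 1}|\omega_{1\ell}(\mathbf d')-\omega_{1\ell}(\mathbf d)|=4-\frac8N .$$

(b) For each fixed $q\ge1$ and all large $n$, there are a degree sequence and a set $K$ of $q$ pairs with $\mathbb E[b_1\mid\mathcal A_K]-\beta_1=2q-o(1)$ as $n\to\infty$.

(c) The sequence $\mathbf d=(2N-4,2,\dots,2,0,0)$ has $v(\mathbf d)\ge3-4/N$.

*Proof.* (a) The only multigraph with degrees $\mathbf d$ is the star. Under $\mathbf d'$, one uniformly random pair of leaves is joined, and each leaf belongs to this pair with probability $2/N$. Thus $\omega_{1\ell}(\mathbf d')=d'_\ell-2/N$. Leaves $2$ and $3$ remain adjacent to the hub, while each of the other $N-2$ leaves is detached from it with probability $2/N$. Both formulas follow.

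(b) Give the hub degree $N$, give $2q$ leaves degree two, and give the others degree one. Let $K$ be a perfect matching of the leaves of degree two. On $\mathcal A_K$ we have $b_1=N$.

There are at most $\binom{\binom N2+q-1}{q}$ choices for the $q$ edges that avoid the hub. Of these, $\binom{N-2q}{2q}(2q-1)!!$ are matchings on leaves of degree one, and each of those gives $b_1=N-2q$. Both counts are asymptotic to $N^{2q}/(2^qq!)$. Since $N-2q\le b_1\le N$ always, we get $\beta_1=N-2q+o(1)$.

(c) There is one multigraph with degrees $\mathbf d$, and it has $y=N-2$. Raise both zero degrees to one. A uniformly random pair of leaves is now joined, and the leaves of degree two remain adjacent to the hub. Each new leaf is adjacent to the hub with probability $1-2/N$. Hence $\psi$ increases by $1+2(1-2/N)$. $\square$

Parts (a) and (b) show that the constants in (4.1) and Theorem 4.2 are optimal. Part (a) refutes $u\le1$ already for the star on six nodes.

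Part (c) uses isolated nodes, which [6] also permits when discussing these constants. The bound $v\le1$ fails without them too. For the sequences $(6,6,6,1,1)$ and $(6,6,6,2,2)$, a multigraph is determined by the edges at the last two nodes, and the first three nodes are always pairwise adjacent. There are $10$ and $46$ multigraphs respectively, with $\psi=49/10$ and $\psi=137/23$. The difference is $243/230$.

### 5.2. Sequences of Sublinear Maximum Degree

The supremum defining $u(\mathbf d)$ is close to $2$ for every sequence whose degrees are small compared with $n$.

**Theorem 5.2.** Every nonzero degree sequence $\mathbf d$ on $n$ nodes satisfies
$$u(\mathbf d)\ge2-42\,(d_{\max}/n)^{1/4}.$$

*Proof.* We may assume that $(d_{\max}/n)^{1/4}<1/21$. In this proof, let $N=n-3$, and let $D$ be the even member of $\{d_{\max},d_{\max}+1\}$. Put
$$\epsilon=(D/N)^{1/4},\qquad \tau=\sqrt{ND}=\epsilon^2N.$$
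Then $\epsilon\le\sqrt2\,(d_{\max}/n)^{1/4}<1/8$, and $D+1\le\tau\le N/8$.

Choose three nodes $k,i,j$, and call the other $N$ nodes *ordinary*. For even $r$ with $0\le r\le N$, define a degree sequence $\mathbf d^{(r)}\ge\mathbf d$ as follows:

- node $k$ has degree $4ND$;
- nodes $i$ and $j$ have degree $2ND-r/2$;
- every ordinary node has degree $D$.

Then $\mathbf d^{(r-2)}=\mathbf d^{(r)}+\mathbf e_i+\mathbf e_j$. We will show that, over a suitable range of $r$, these steps lower $\beta_k$ by nearly two on average.

In a sample with degrees $\mathbf d^{(r)}$, let $T$ count the edges from $k$ to ordinary nodes, and let $B\le T$ count the ordinary neighbors of $k$. Let $S$ count the edges from $\{i,j\}$ to ordinary nodes, and put $Z=w_{ij}$. Counting $w_{ki}+w_{kj}$ in two ways gives
$$T=r+S+2Z.\tag{5.1}$$
Since $T\le ND$, both $w_{ki}$ and $w_{kj}$ are at least $2ND-T>0$. Hence $b_k=B+2$.

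*Step 1: the edges from $k$ spread out.* We claim that
$$\mathbb E[B\mid S,Z]\ge\frac{TN}{N+2T}.\tag{5.2}$$
Fix distinct ordinary nodes $\ell,\ell'$. Condition on $w_{\ell\ell'}$, on all entries involving neither node, and on the sums $t_a=w_{a\ell}+w_{a\ell'}$ for $a\ne\ell,\ell'$. These data determine $S$ and $Z$. The vector $(w_{a\ell})_a$ is then uniform subject to
$$0\le w_{a\ell}\le t_a,\qquad \sum_aw_{a\ell}=\tfrac12\sum_at_a.$$
The number of choices with $w_{k\ell}=s$ is the coefficient of $\prod_{a\ne k,\ell,\ell'}(1+x+\dots+x^{t_a})$ at distance $|s-t_k/2|$ from its center. This polynomial has symmetric, unimodal coefficients. So, if $t_k\ge1$, the value $s=t_k-1$ is at least as likely as $s=t_k$. Multiplying by $t_k-1$ and averaging gives
$$\mathbb E\big[(w_{k\ell}-1)_+\,\mathbb 1(w_{k\ell'}=0)\mid S,Z\big]\le\mathbb E\big[w_{k\ell}\,\mathbb 1(w_{k\ell'}=1)\mid S,Z\big].$$
Summing over ordered pairs $\ell\ne\ell'$ yields
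$$\mathbb E[(T-B)(N-B)\mid S,Z]\le T\,\mathbb E[B\mid S,Z].$$
Expanding and dropping $B^2$ proves (5.2). Its right side is increasing in $T$, and $T\ge r$, so
$$\beta_k(\mathbf d^{(r)})\ge2+r-2r^2/N.\tag{5.3}$$

*Step 2: node $k$ has few neighbors when $r=0$.* The sets $\{i\ell,k\ell'\}$ and $\{\ell\ell',ki\}$ have the same degree vector. So do $\{ij,k\ell,k\ell'\}$ and $\{\ell\ell',ki,kj\}$. Since $x_{ki}=x_{kj}=1$, the bijections (2.2) give
$$\mathbb E[w_{i\ell}\,x_{k\ell'}]=\mathbb E[(w_{i\ell}+1)\,x_{\ell\ell'}],\qquad 
\mathbb E[Z\,x_{k\ell}\,x_{k\ell'}]=\mathbb E[(Z+1)\,x_{\ell\ell'}].$$
The first identity also holds with $j$ in place of $i$. Sum over ordered pairs of distinct ordinary nodes, using $\sum_{\ell'}x_{\ell\ell'}\le D$. This gives
$$\mathbb E[SB]\le(D+1)\,\mathbb ES+2\tau^2,\qquad\mathbb E[ZB(B-1)]\le\tau^2(\mathbb EZ+1).\tag{5.4}$$

If $T\ge4\tau$, then (5.2) gives $\mathbb E[B\mid S,Z]\ge2\tau$. Jensen's inequality then gives $\mathbb E[B(B-1)\mid S,Z]\ge3\tau^2$. By (5.1), these bounds apply whenever $S\ge4\tau$ or $Z\ge2\tau$. Therefore
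$$\mathbb E[SB]\ge2\tau(\mathbb ES-4\tau),\qquad\mathbb E[ZB(B-1)]\ge3\tau^2(\mathbb EZ-2\tau).$$
Comparison with (5.4) yields $\mathbb ES\le10\tau$ and $2\,\mathbb EZ\le6\tau+1\le7\tau$. When $r=0$ we have $B\le S+2Z$, and so
$$\beta_k(\mathbf d^{(0)})\le2+17\tau.\tag{5.5}$$

*Step 3: averaging.* Choose an even $r$ in $[2\epsilon N,3\epsilon N]$. We pass from $\mathbf d^{(r)}$ to $\mathbf d^{(0)}$ by adding $\mathbf e_i+\mathbf e_j$ a total of $r/2$ times. By (5.3) and (5.5), one of these steps lowers $\beta_k$ by at least
$$2-\frac{4r}N-\frac{34\tau}r\ \ge\ 2-29\epsilon .$$
Since $29\sqrt2<42$, the theorem follows. $\square$

## 6. Discussion

The optimal universal bound on $u$ is twice the conjectured value. The conditional estimate (1.1) nevertheless holds in its conjectured form, and cannot be improved. Both upper bounds come from a coupling that controls all the edges at one node and needs no assumption on density or regularity.

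The main remaining question concerns $v$. Its worst-case value on $n\ge4$ nodes lies between $3-4/(n-1)$ and $n$, and we have not decided whether it is bounded. Our coupling limits the changes at one chosen node, but not the number of other nodes that a discrepancy visits. A constant bound would have to use the completeness of the underlying graph, which Theorem 3.5 does not.

A second question concerns restricted classes of sequences. In all our lower bounds for $u$, the sequence $\mathbf d'$ that witnesses the bound has one node incident to most of the edges. It would be useful to know whether increments of $\boldsymbol\beta$ are at most one, or nearly so, when no node dominates in this way.
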